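# A short proof of the regret bound for learning payoffs in skill-based queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service system that matches customers to servers has to learn which matches pay well while its queues keep running. Van Kempen, Sanders, Sloothaak, and Wolf proposed the algorithm UCB QR for this task and bounded its regret by $O(\ln^{2\beta}t)$, where $\beta>1$ governs the episode lengths. We give a short, self-contained proof of their theorem. Convergence to stationarity is replaced by conservation of customers and a single drift estimate for the backlog. The same argument improves the bound to $O(\ln^{\beta}t)$, replaces the number of actions by the number of compatibility lines, and removes the lower bounds on the tuning parameters.

## 1 Introduction

In a contact center, the value of a service depends on which agent handles which customer. These values are usually unknown and are revealed only as services are completed. A routing policy must therefore learn from observations that are held up in its own queues.

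Van Kempen, Sanders, Sloothaak, and Wolf [1] address this problem with an upper confidence bound (UCB) algorithm, UCB QR. It divides time into episodes, and in each episode it routes at the rates given by one vertex of a transport linear program (LP). Their main result [1, Theorem 2] is that the algorithm is consistent and has polylogarithmic regret.

In this paper, we derive that result from three short lemmas. Two observations make this possible.

*How conservation of customers yields samples.*
A customer sent along a line during an episode has, by the end of it, either produced a sample or not yet left. The number of samples is thus at least a Poisson number of arrivals minus the backlog. The same bookkeeping gives the regret.

*How the backlog is controlled when the action changes.*
A change of action redistributes the waiting customers but preserves their total number. An exponential moment of this total contracts over every long episode, whichever action is used. The queues can therefore be analyzed without reference to the learning.

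### 1.1 Main contributions

**A simpler proof.** The proof in [1] passes through ten lemmas. It uses a coupling with stationary queues, the transform of an $M/M/1$ hitting time, Burke's theorem, Poisson binomial tail estimates, and a dual decomposition of the regret. We need none of these, and we use no result of [1]. Our tools are Hoeffding's inequality and basic properties of Poisson processes and Markov chains.

**A stronger conclusion.** Theorem 1 has exponent $\beta$ in place of $2\beta$. Its constant involves the number of lines instead of the number of actions, an improvement suggested in [1, Section 4.4.2]. The bound of [1] follows as Corollary 1.

As in the analysis of [1], all UCB indices are recomputed after every episode. Section 3.4.1 explains why the pseudocode of [1] has to be read this way.

### 1.2 Related literature

The closest work is [1], which contains the only earlier proof known to us. Statements and numbering refer to its arXiv version; the abstract of the journal version describes the same stationarity method. That method builds on Jia, Shi, and Shen [2]. A later paper [3] studies a variant of UCB QR on call center data. Fu and Modiano [4] obtain polylogarithmic regret for a different policy that is tuned to a known horizon. Valuing customers at dispatch and correcting by the backlog is a familiar device in this literature.

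The learning part of our proof adapts standard arguments for UCB policies [5]. Charging a suboptimal decision to an undersampled component comes from combinatorial bandits [6, 7, 8]. Counting observations as decisions minus outstanding feedback is the viewpoint of Joulani, György, and Szepesvári [9] on delayed bandits. The slack that makes Hoeffding's bound summable over sample sizes appears in [10, Chapter 8] and in [1]. On the queueing side, exponential drift bounds are classical; see Hajek [11]. What we add is a backlog bound that survives reallocation, and the observation that this bound suffices for the whole theorem.

### 1.3 Outline

Section 2 recalls the model. Section 3 states the algorithm, the theorem, and the three lemmas. Appendix A proves the theorem and Appendix B proves the lemmas.

## 2 Model description

### 2.1 Arrival and service process

There are $I$ customer types, $J$ servers, and a set $\mathcal L$ of $L$ compatible pairs $(ij)$, called lines. Type $i$ arrives as a Poisson process of rate $\lambda_i>0$, and we put $\Lambda=\sum_i\lambda_i$. Server $j$ has exponential service times of rate $\mu_j$. A service completed on line $(ij)$ pays a Bernoulli amount with unknown mean $\theta_{ij}\in[0,1]$. All these primitives are independent, and the system starts empty.

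We write $D_{ij}(t)$ for the number of departures on line $(ij)$ by time $t$. The *backlog* $Q(t)$ is the total number of customers waiting or in service at time $t$.

### 2.2 Optimal transport LP

Fix $\varepsilon>0$ and consider

$$
\max_{x\in\mathbb R^{\mathcal L}_{\ge0}}\ \sum_{(ij)\in\mathcal L}\theta_{ij}x_{ij}
\quad\text{subject to}\quad
\sum_jx_{ij}=\lambda_i\ \ \forall i,\qquad \sum_ix_{ij}\le\mu_j-\varepsilon\ \ \forall j. \tag{1}
$$

Of the assumptions on this LP in [1], we keep only that it is feasible and has a unique optimum. Its finitely many vertices $x^a$, $a\in\mathcal A$, are the *actions*, and the optimal one has label $1$. Define

$$
\mathcal L^a=\{(ij):x^a_{ij}>0\},\qquad r^a=\sum_{(ij)\in\mathcal L}\theta_{ij}x^a_{ij},\qquad d^a=r^1-r^a .
$$

Let $d_{\max}=\max_ad^a$, and let $x_{\min}$ be the smallest positive entry of any $x^a$. Note that the entries of each $x^a$ sum to $\Lambda$.

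The dual is needed only to state the bound of [1]. Let $(v,w)$ minimize $\sum_i\lambda_iv_i+\sum_j(\mu_j-\varepsilon)w_j$ subject to $w_j\ge0$ for all $j$ and $\phi_{ij}:=v_i+w_j-\theta_{ij}\ge0$ for all $(ij)\in\mathcal L$.

### 2.3 Regret formulation

The regret at time $t$ is

$$
R(t)=t\,r^1-\sum_{(ij)\in\mathcal L}\theta_{ij}\,\mathbb E D_{ij}(t). \tag{2}
$$

## 3 Adaptive queue routing policy

### 3.1 Description of the algorithm

Episode $k\ge1$ is the interval $(t_{k-1},t_k]$, where $t_0=0$ and

$$
t_k-t_{k-1}=H_k:=\alpha\ln^\beta(2Jk)+H_0. \tag{3}
$$

Let $T_{ij}(k)$ be the number of payoffs recorded on line $(ij)$ in the first $k$ episodes. We regard the recorded payoffs of each line as being read successively from an infinite i.i.d. sequence, and write $\bar\theta_{ij}[s]$ for the mean of its first $s$ terms. The indices after episode $k$ are

$$
U_{ij}(k)=\bar\theta_{ij}[T_{ij}(k)]+\sqrt{\frac{\ln k}{T_{ij}(k)}},\qquad
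U^a(k)=\sum_{(ij)\in\mathcal L^a}x^a_{ij}U_{ij}(k), \tag{4}
$$

with $U_{ij}(k)=\infty$ if $T_{ij}(k)=0$.

**Algorithm 1 (UCB QR [1]).** In episode $k=1,2,\dots$:

1. Select an action $A_k$ maximizing $U^a(k-1)$. Ties may be broken in any way that does not depend on the future.
2. If the action has changed, reassign each waiting type-$i$ customer to the virtual queue of server $j$ with probability $x^{A_k}_{ij}/\lambda_i$.
3. Assign new arrivals independently with these same probabilities. Each server works through its virtual queue in order of arrival and idles only when that queue is empty.
4. For $(ij)\in\mathcal L^{A_k}$, record the payoffs of the $N^k_{ij}$ departures on this line during the episode.

Let $\mathcal F_k$ be the history up to and including step 2 of episode $k$. Poisson splitting and memorylessness give the following property.

**(P)** Given $\mathcal F_k$, the arrivals assigned to the different lines during episode $k$ form independent Poisson processes of rates $x^{A_k}_{ij}$. The numbers of customers at the servers evolve as independent $M/M/1$ queues, where queue $j$ has service rate $\mu_j$ and arrival rate at most $\mu_j-\varepsilon$.

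### 3.2 Regret upper bound

**Theorem 1.** *Let $\alpha>0$, $\beta>1$, and $H_0\ge0$. Then Algorithm 1 satisfies*

$$
\limsup_{t\to\infty}\frac{|R(t)|}{\alpha\ln^\beta t}\le L\,d_{\max}. \tag{5}
$$

*It is also consistent: for every $(ij)\in\mathcal L^1$ and $b>0$,*

$$
\lim_{t\to\infty}\mathbb P\bigl(D_{ij}(t)<b\ln t\bigr)=0. \tag{6}
$$

**Corollary 1.** *Under the same assumptions,*

$$
\lim_{t\to\infty}\frac{R(t)}{\alpha\ln^{2\beta}t}
\le|\mathcal A|\sum_{(ij)\in\mathcal L\setminus\mathcal L^1}\phi_{ij}(\mu_j-\varepsilon)+|\mathcal A|\sum_jw_j(\mu_j-\varepsilon). \tag{7}
$$

Indeed, the limit in (7) is zero by (5), and every term on the right is nonnegative. Statements (6) and (7) together are [1, Theorem 2], which additionally imposes lower bounds on $\alpha$ and $H_0$.

### 3.3 Proof outline

The proof has four steps. Constants in $O(\cdot)$ may depend on the model, on $\alpha,\beta,H_0$, and on the number $\delta$ fixed in Step 2, but never on time or on the episode number.

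#### 3.3.1 Step 1. Bounding the backlog

The first lemma uses only (P) and $H_k\to\infty$, so it holds for every rule that selects actions from the past.

**Lemma 1.** *There are $z>1$ and $M<\infty$ such that $\mathbb E z^{Q(t)}\le M$ for all $t\ge0$.*

#### 3.3.2 Step 2. Counting the samples in an episode

Let $X^k_{ij}$ be the number of customers who arrive during episode $k$ and are assigned to line $(ij)$. Nobody is reassigned within an episode, so each of them either departs on that line or is still present at time $t_k$. Hence

$$
N^k_{ij}\ge X^k_{ij}-Q(t_k),\qquad (ij)\in\mathcal L^{A_k}. \tag{8}
$$

Fix $\delta>0$ so small that

$$
4\delta\le x_{\min}\qquad\text{and}\qquad 4\Lambda\delta<d^a\quad\text{for all }a\ne1. \tag{9}
$$

Call an episode $k\ge2$ *regular* if

- **(R1)** $Q(t_k)\le\delta H_k$;
- **(R2)** $X^k_{ij}\ge2\delta H_k$ for all $(ij)\in\mathcal L^{A_k}$;
- **(R3)** $|\bar\theta_{ij}[s]-\theta_{ij}|\le\delta+\sqrt{\ln(k-1)/s}$ for all $(ij)\in\mathcal L$ and $s\ge1$.

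All other episodes, including the first, are *irregular*. By (8), a regular episode satisfies

$$
N^k_{ij}\ge\delta H_k\qquad\text{for all }(ij)\in\mathcal L^{A_k}. \tag{10}
$$

**Lemma 2.** *The probability that episode $k$ is irregular is $O(k^{-2})$.*

#### 3.3.3 Step 3. Bounding the wasted time

Define the time wasted in the first $n$ episodes as

$$
W_n=\sum_{k=1}^nH_k\,\mathbf 1\{A_k\ne1\text{ or episode }k\text{ is irregular}\}.
$$

A regular episode can be suboptimal only if it uses a line with $O(\ln n)$ samples. By (10), such a line gains samples in proportion to the time spent on it. Each line can therefore be responsible for only $O(\ln n)$ time, plus one final episode.

**Lemma 3.** $\ \mathbb EW_n\le LH_n+L\delta^{-3}\ln n+O(1)$.

#### 3.3.4 Step 4. Bounding the regret

We credit each customer, on arrival, with the mean payoff of the line to which it is assigned. In expectation these credits fall short of $tr^1$ only during wasted time. A credit can be wrong only if the customer is present at a change of action or at the horizon, and Lemma 1 limits the number of such customers. Appendix A gives the details.

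### 3.4 Discussion

#### 3.4.1 Recomputing the indices

The pseudocode in [1] displays an index update only for the action just played and its lines. The analysis there (the proof of Lemma 10) uses (4) for an arbitrary action at every episode, and we do the same. The variant in [3] also updates every line.

If the indices of unplayed actions were frozen, the theorem would be false. Suppose that $|\mathcal A|\ge2$, that all $\theta_{ij}<1$, and that the initial tie gives $A_1=1$. With positive probability, every line of $\mathcal L^1$ is sampled in episode 1 and all payoffs are zero. Since $\ln1=0$, action 1 then has index $0$. All other actions keep positive indices, so action 1 is never selected again. In the notation of Appendix A, $tr^1-\mathbb EV(t)$ then grows linearly, while the right side of (13) has mean $O(n)=o(t)$ by Lemma 1. The regret is thus linear.

#### 3.4.2 Parameter values

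The proof has no warmup period and requires no lower bound on $\alpha$. It therefore covers the choice $\alpha=10$ in the experiments of [1, Section 5.3], where the hypothesis of [1, Theorem 2] would require $\alpha\ge165088$.

## Appendix A. Proof of Theorem 1

Given $t>0$, let $n$ be such that $t_{n-1}<t\le t_n$. Since $n\le1+t/H_1$ and $\beta>1$, (3) and Lemma 3 give

$$
H_n\le(1+o(1))\,\alpha\ln^\beta t,\qquad \mathbb EW_n\le(L+o(1))\,\alpha\ln^\beta t. \tag{11}
$$

*Proof of (5).* Credit a customer with $\theta_{ij}$ if it is assigned to line $(ij)$ on arrival, and let $V(t)$ be the total credit up to time $t$. By (P),

$$
\mathbb EV(t)=\sum_{k=1}^n\bigl(\min\{t_k,t\}-t_{k-1}\bigr)\,\mathbb E\,r^{A_k},
$$

and therefore

$$
0\le tr^1-\mathbb EV(t)\le d_{\max}\,\mathbb EW_n. \tag{12}
$$

A customer who has left by time $t$ without being reassigned contributes equally to $V(t)$ and to $\sum\theta_{ij}D_{ij}(t)$. For any other customer, the two contributions differ by at most one. Hence

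$$
\Bigl|V(t)-\sum_{(ij)\in\mathcal L}\theta_{ij}D_{ij}(t)\Bigr|
\le Q(t)+\sum_{k<n}Q(t_k)\,\mathbf 1\{A_k\ne A_{k+1}\}. \tag{13}
$$

If $A_k\ne A_{k+1}$, then at least one of these actions is suboptimal. As $H_k\le H_{k+1}$, it follows that $\sum_{k<n}H_k\mathbf 1\{A_k\ne A_{k+1}\}\le2W_n$. The right side of (13) is thus at most

$$
Q(t)+2\delta W_n+\sum_{k\ge1}\bigl(Q(t_k)-\delta H_k\bigr)^+ .
$$

Since $u^+\le z^u/\ln z$ for all real $u$, Lemma 1 gives

$$
\mathbb EQ(t)\le\frac M{\ln z},\qquad
\mathbb E\bigl(Q(t_k)-\delta H_k\bigr)^+\le\frac{Mz^{-\delta H_k}}{\ln z}.
$$

The last bound is summable in $k$ because $H_k/\ln k\to\infty$. Together with (2) and (12), this yields

$$
|R(t)|\le(d_{\max}+2\delta)\,\mathbb EW_n+O(1).
$$

By (11), the limit superior in (5) is at most $L(d_{\max}+2\delta)$. The algorithm does not depend on $\delta$, so we may let $\delta\downarrow0$.

*Proof of (6).* Fix $\delta$ as in (9), and let $(ij)\in\mathcal L^1$. The regular episodes $k<n$ with $A_k=1$ have total length at least $t-H_n-W_n$. So (10) gives $D_{ij}(t)\ge\delta(t-H_n-W_n)$. By Markov's inequality and (11),

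$$
\mathbb P\bigl(D_{ij}(t)<\delta t/2\bigr)\le\frac{2(H_n+\mathbb EW_n)}t\longrightarrow0 .
$$

Since $b\ln t\le\delta t/2$ for large $t$, this proves (6). ∎

## Appendix B. Remaining proofs

### B.1 Proof of Lemma 1

Choose $z>1$ such that $\mu_j(1-1/z)\le\varepsilon/2$ for all $j$. Put $\gamma=(z-1)\varepsilon/2$ and $c=1/(z-1)$.

First consider one $M/M/1$ queue $q(s)$ with service rate $\mu_j$, arrival rate $\nu\le\mu_j-\varepsilon$, and a fixed initial state. Its generator maps the function $z^q$ to

$$
(z-1)\Bigl(\nu-\frac{\mu_j}z\Bigr)z^q+\mu_j\Bigl(1-\frac1z\Bigr)\mathbf 1\{q=0\}\ \le\ -\gamma z^q+\gamma c .
$$

Dynkin's formula applies because, on a bounded interval, $q$ is at most $q(0)$ plus a Poisson number of arrivals. It gives $\frac d{ds}\mathbb Ez^{q(s)}\le-\gamma\,\mathbb Ez^{q(s)}+\gamma c$, and so

$$
\mathbb Ez^{q(s)}\le c+e^{-\gamma s}z^{q(0)} .
$$

Now let $q_j$ be the number of customers at server $j$ after step 2 of episode $k$. Reassignment preserves the total, so $\sum_jq_j=Q(t_{k-1})$. With $C=(1+c)^J$, property (P) gives, for $0\le s\le H_k$,

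$$
\mathbb E\bigl(z^{Q(t_{k-1}+s)}\bigm|\mathcal F_k\bigr)
\le\prod_{j=1}^J\bigl(c+e^{-\gamma s}z^{q_j}\bigr)
\le C+Ce^{-\gamma s}z^{Q(t_{k-1})}. \tag{14}
$$

To see the second inequality, expand the product over subsets $S$ of the servers. The empty set contributes $c^J\le C$. A nonempty $S$ contributes at most $c^{J-|S|}e^{-\gamma s}z^{Q(t_{k-1})}$, and $\sum_Sc^{J-|S|}=C$.

The numbers $m_k=\mathbb Ez^{Q(t_k)}$ therefore satisfy $m_0=1$ and $m_k\le C+Ce^{-\gamma H_k}m_{k-1}$. They are all finite. Since $H_k\to\infty$, we have $m_k\le C+m_{k-1}/2$ for large $k$, so they are bounded. By (14), the lemma holds with $M=C+C\sup_km_k$. ∎

### B.2 Proof of Lemma 2

By Lemma 1 and Markov's inequality, (R1) fails with probability at most $Mz^{-\delta H_k}$.

Given $\mathcal F_k$, each $X^k_{ij}$ with $(ij)\in\mathcal L^{A_k}$ is Poisson with mean at least $4\delta H_k$, by (P) and (9). Markov's inequality for $e^{-X^k_{ij}}$ shows that (R2) fails with probability at most

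$$
L\exp\bigl(2\delta H_k-4(1-e^{-1})\delta H_k\bigr)\le Le^{-\delta H_k/2}.
$$

Both bounds are $O(k^{-2})$ because $H_k/\ln k\to\infty$.

Hoeffding's inequality [12] states that the mean of $s$ i.i.d. variables in $[0,1]$ deviates from its expectation by more than $u>0$ with probability at most $2e^{-2su^2}$. Hence (R3) fails with probability at most

$$
2L\sum_{s\ge1}\exp\bigl(-2s\delta^2-2\ln(k-1)\bigr)\le\frac L{\delta^2(k-1)^2}.
$$

Adding the three bounds proves the lemma. ∎

### B.3 Proof of Lemma 3

By Lemma 2 and $\sum_kH_k/k^2<\infty$, the irregular episodes contribute $O(1)$ to $\mathbb EW_n$.

Let $k\le n$ be regular with $A_k\ne1$. We claim that some line $(ij)\in\mathcal L^{A_k}$ satisfies

$$
T_{ij}(k-1)<\delta^{-2}\ln n. \tag{15}
$$

By (R3) and (4), every line has $U_{ij}(k-1)\ge\theta_{ij}-\delta$, and every line violating (15) has $U_{ij}(k-1)\le\theta_{ij}+3\delta$. If the claim were false, the choice of $A_k$ would give

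$$
r^1-\Lambda\delta\le U^1(k-1)\le U^{A_k}(k-1)\le r^{A_k}+3\Lambda\delta,
$$

contradicting (9).

Charge each such episode to one line of $\mathcal L^{A_k}$ satisfying (15). Suppose that the episodes $k_1<\dots<k_p$ are charged to $(ij)$. Applying (10) to all but the last of them, and (15) to the last, we find

$$
\delta\,(H_{k_1}+\dots+H_{k_{p-1}})\le T_{ij}(k_p-1)<\delta^{-2}\ln n .
$$

Since $H_{k_p}\le H_n$, the episodes charged to $(ij)$ have total length at most $H_n+\delta^{-3}\ln n$. Summing over the $L$ lines completes the proof. ∎

## References

[1] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. Learning payoffs while routing in skill-based queues. arXiv:2412.10168, 2024. Journal version: *Stochastic Systems*, 2026, doi:10.1287/stsy.2024.0095.

[2] H. Jia, C. Shi, and S. Shen. Online learning and pricing for service systems with reusable resources. *Operations Research*, 72:1203–1241, 2024.

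[3] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. Demonstration of effective UCB-based routing in skill-based queues on real-world data. arXiv:2506.20543, 2025.

[4] X. Fu and E. Modiano. Joint learning and control in stochastic queueing networks with unknown utilities. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 6(3), 2022.

[5] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[6] Y. Gai, B. Krishnamachari, and R. Jain. Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations. *IEEE/ACM Transactions on Networking*, 20(5):1466–1478, 2012.

[7] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *ICML*, 2013.

[8] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015. arXiv:1410.0949.

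[9] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013. arXiv:1306.0686.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
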